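# UNIFORM BOUNDS FOR POLICY ITERATION IN DETERMINISTIC ONE-SECTOR GROWTH MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number of steps of policy iteration depends on the discount factor $\beta$ and on the mesh $h$ of a piecewise linear discretization. We consider deterministic one-sector growth models with a $C^2$ return whose cross-partial derivative is at least $\gamma>0$, a unique nondegenerate steady state, and feasible small adjustments of capital. For $\beta\ge1/2$ and any initial guess, the per-period error after $n$ steps is at most $C(e^{-\kappa(\gamma+1-\beta)n}+h^2)$, with constants independent of $\beta$ and of the grid. A quadratic example shows that the exponent has the right order, so convergence need not be superlinear uniformly in the mesh. The bound fails if an exogenous state is added. We construct strongly concave models with an exogenous clock in which policy iteration, started from zero, needs on the order of $\min\{1/(1-\beta),1/h\}$ steps to approach the optimal policy, whereas the policy error of successive approximations is $O(2^{-n})$.

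**Key words.** policy iteration, optimal growth, supermodularity, mesh independence, successive approximations, complexity

**AMS subject classifications.** 49M15, 65K05, 90C39, 91B62

**1. Introduction.** The purpose of this paper is to determine whether the number of steps that *policy iteration* (Howard (1960)) takes in a growth model can be bounded independently of the grid and of the discount factor. Each step requires solving a large linear system. The case for the algorithm therefore rests on the experience that few steps are needed, even when the grid is fine and $\beta$ is close to one.

Santos and Rust (2004) analyzed the algorithm for growth models discretized by piecewise linear interpolation. Under concavity and regularity conditions they proved convergence of order $1.5$ and, locally, of order $2$. Their constants grow without bound as $h\to0$ or $\beta\to1$. In their experiments with a deterministic one-sector model, however, the number of steps rose only from 4 to 10 as the grid grew from 100 to 3000 points, and it stayed below 20 as $\beta$ varied. They left open whether a bound uniform in both parameters exists.

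We give three results on this question.

First, a uniform bound holds in deterministic one-sector models with a smooth, strictly supermodular return, a unique nondegenerate steady state, and feasible small adjustments of capital (Theorem 5.1). For $\beta\ge1/2$, any initial guess, and any grid, $O(\log(1/\varepsilon))$ steps reduce the per-period error to $\varepsilon+O(h^2)$. The term $O(h^2)$ has the order of the usual bound on the discretization error. The algorithm is not modified, and its iterates need not be concave.

Second, the linear rate in this bound cannot be improved to a superlinear one, and its dependence on the cross-partial derivative has the right order (Theorem 6.1). For a quadratic return and a suitable initial guess, reaching accuracy $O(h^2)$ takes on the order of $\log(1/h)$ steps on every fine grid.

Third, no uniform bound holds for the whole class considered by Santos and Rust (Theorem 6.2). We construct smooth, strongly concave, supermodular models with one capital stock and an exogenous clock. On suitable uniform grids, policy iteration started from zero needs on the order of $\min\{1/(1-\beta),1/h\}$ steps to approach the optimal policy. In the same models, successive approximations find that policy to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. This reverses the usual ranking of the two methods for $\beta$ near one.

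Section 2 reviews earlier work. Section 3 presents the model, and section 4 describes the algorithm and its elementary properties. The uniform bound is proved in section 5 and the two lower bounds in section 6. Section 7 discusses what remains open.

**2. Background.** Policy iteration improves values at least as fast as successive approximations. Hence $O((1-\beta)^{-1}\log(1/\varepsilon))$ steps always suffice for per-period accuracy $\varepsilon$. For finite problems, Ye (2011) and Scherrer (2016) bound the number of steps to exact termination. These bounds grow with $1/(1-\beta)$ and with the size of the problem. Scherrer also removes the dependence on $\beta$ under structural assumptions, but not the dependence on size. In general the number of steps can be exponential in the number of states (Fearnley (2010); Hollanders, Delvenne, and Jungers (2012)), even for deterministic transitions (Zhong and Ye (2026)). These constructions are combinatorial and impose no concavity.

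A second line of work starts from the equivalence with Newton's method (Puterman and Brumelle (1979)). It includes Santos and Rust (2004) and Bokanowski, Maroso, and Zidani (2009). For discretized deterministic control in continuous time, see Tang, Tran, and Zhang (2023) and Cho and Kim (2026). The latter obtain a local quadratic estimate with a constant of order $h^{-2}$, and a sufficient step count of order $h^{-1}\log(1/h)$. With nondegenerate diffusion and a finite horizon, Gomes et al. (2026) prove global geometric convergence with a constant that depends on the horizon. For linear-quadratic problems, convergence from a stabilizing *linear* policy is quadratic (Hewer (1971)). We know of no earlier bound for the nonlinear growth model that is uniform in both $h$ and $\beta$.

Two further observations bear on our examples. Policy evaluation can turn continuous data into a discontinuous value function (Granzotto et al. (2022)), and our lower bounds rest on a jump that reproduces itself at each step. Also, the policies generated by successive approximations can converge much faster than the values (Morton and Wecker (1977); Bray (2019)). Part (ii) of Theorem 6.2 is an instance of this known effect.

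**3. A one-sector model of economic growth.** Let $x$ and $y$ denote the current and next capital stocks. Both lie in a compact interval $K$ of length $|K|>0$. Bellman's equation is

$$V^*(x)=\max_{y:\,(x,y)\in\Omega}\ v(x,y)+\beta V^*(y),\qquad \tfrac12\le\beta<1. \tag{3.1}$$

Subscripts on $v$ denote partial derivatives, and $r,L,\gamma,m$ are positive constants.

*Assumption 1.* The set $\Omega\subset K\times K$ is compact and convex. It contains every $(x,y)\in K\times K$ with $|x-y|\le r$.

*Assumption 2.* The return $v$ is $C^2$ on $\Omega$, with $|v_{ij}|\le L$ and $v_{12}\ge\gamma$.

*Assumption 3.* The stationary Euler residual $E(x)=v_1(x,x)+v_2(x,x)/\beta$ vanishes at some $k^*\in K$, and $(x-k^*)E(x)\le-m(x-k^*)^2$ on $K$.

Concavity is not assumed. The leading example is the neoclassical model $v(x,y)=U(f(x)-y)$, where $U$ and $f$ are $C^2$ with $U'>0>U''$ and $f'>0>f''$. Suppose that $f(x)-x\ge2r$ on $K$, and let $\Omega$ require consumption of at least $r$. Then

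$$v_{12}=-U''f'>0,\qquad E(x)=U'(f(x)-x)\,\big(f'(x)-1/\beta\big).$$

If $K$ contains the solution of $\beta f'(k)=1$ for all $\beta\in[\beta_0,1)$, the assumptions hold with the same constants for all these $\beta$.

**4. Policy iteration with piecewise linear interpolation.**

**4.1. The algorithm.** A *grid* is a finite set of *nodes* in $K$ that contains both endpoints. Its *mesh* $h$ is the largest gap between adjacent nodes. We identify a function on the nodes with its piecewise linear interpolant, and $\|\cdot\|$ is the maximum norm over the nodes. For a function $\varphi$ already defined on $K$, the interpolant is written $\hat\varphi$.

Starting from any $V_0$, the algorithm computes, at every node $x$,

$$g_n(x)\in\arg\max_{y:\,(x,y)\in\Omega}\ v(x,y)+\beta V_n(y)\qquad\text{(improvement)}, \tag{4.1}$$

$$V_{n+1}(x)=v(x,g_n(x))+\beta V_{n+1}(g_n(x))\qquad\text{(evaluation)}. \tag{4.2}$$

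The choice $y$ need not be a node, and ties are broken arbitrarily. Let $\mathcal TV_n(x)$ be the maximum in (4.1). The operator $\mathcal T$ is a monotone $\beta$-contraction. Let $V^h$ be its fixed point and $g^h$ a corresponding optimal policy. We use the standard inequalities

$$V_n\le\mathcal TV_n\le V_{n+1}\le V^h,\qquad n\ge1 \tag{4.3}$$

(cf. Santos and Rust (2004), section 4.2).

**4.2. A normal form.** In sections 4 and 5, Assumptions 1–3 are in force. Unless otherwise stated, constants there depend only on $L,m,r,|K|$, and $C$ may change from line to line. Translate $K$ so that $k^*=0$, and pass to costs $c=-v$ and $J=-V$. Define

$$\varphi(x)=\int_0^xc_2(s,s)\,ds,\qquad u(x)=c(x,x)-c(0,0)+(1/\beta-1)\varphi(x),$$

$$w(x,y)=c(x,y)-c(x,x)-\varphi(y)+\varphi(x),\qquad e=\varphi-\hat\varphi .$$

This splits the cost into a loss $u$ from holding the wrong stock and a cost $w$ of moving. It is a nonlinear version of the value-loss device of turnpike theory (McKenzie (1986)). Its undiscounted form is familiar from the theory of twist maps (Mather (1987)).

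At the nodes put $F=J+\varphi/\beta-c(0,0)/(1-\beta)$. Substitution shows that $g_n(x)$ minimizes $w(x,y)+e(y)+\beta F_n(y)$, and that

$$F_{n+1}(x)=u(x)+w(x,g_n(x))+e(g_n(x))+\beta F_{n+1}(g_n(x)). \tag{4.4}$$

We keep the symbol $\mathcal T$ for the transformed operator. Then (4.3) reads $F_n\ge\mathcal TF_n\ge F_{n+1}\ge F^h$.

We have $u(0)=0$, $u'=-E$, and $|\varphi''|\le2L$. Also, $w(x,y)$ is the integral of $v_{12}$ over the triangle with vertices $(x,x),(x,y),(y,y)$, which lies in $\Omega$. Therefore

$$xu'(x)\ge mx^2,\qquad |u'(x)|\le6L|x|,\qquad \tfrac m2x^2\le u(x)\le3Lx^2, \tag{4.5}$$

and, for every node $x$ and $(x,y)\in\Omega$,

$$\tfrac\gamma2(y-x)^2\le w(x,y)\le\tfrac L2(y-x)^2,\qquad |e(y)|\le Lh\min\{h,|y-x|\}. \tag{4.6}$$

In particular, $(1-\beta)\|F^h\|\le C$ and $(1-\beta)\|F_n\|\le C$ for $n\ge1$, whatever the initial guess.

LEMMA 4.1. *Let $h\le r/2$ and $R=\lceil2|K|/r\rceil$. For any $F$ and any nodes $x,x'$,*

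$$\mathcal T^RF(x)\le C(x^2+x'^2)+\beta^RF(x').$$

*Proof.* One can go from $x$ to $x'$ in exactly $R$ periods through nodes between them, moving at most $r$ per period and waiting after arrival. Since $e$ vanishes at nodes, each period costs at most $C(x^2+x'^2)$. $\square$

**4.3. Monotonicity and rest nodes.** The next lemma is the usual comparative statics argument of Topkis (1978).

LEMMA 4.2. *Every policy $g_n$ is nondecreasing.*

*Proof.* The upper boundary of $\Omega$ is a concave function that attains its maximum at the right endpoint of $K$, so it is nondecreasing. The lower boundary is nondecreasing for the symmetric reason. If $x<x'$ and $g_n(x)>g_n(x')$, the rectangle $[x,x']\times[g_n(x'),g_n(x)]$ therefore lies in $\Omega$. As $v_{12}>0$, exchanging the two choices would strictly increase the sum of the two objectives in (4.1). This contradicts their optimality. $\square$

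A *rest set* of a policy $g$ is a single node, or a pair of adjacent nodes, that $g$ maps into its convex hull. Its elements are called *rest nodes*. At a rest node, $|g(x)-x|\le h$.

LEMMA 4.3. (i) *If $x$ is a node with $g_n(x)\ge x$, then the first node $q\ge x$ with $g_n(q)\le q$ is a rest node of $g_n$. The symmetric statement holds if $g_n(x)\le x$.*

(ii) *At every rest node $x$ of $g_n$,*

$$|(1-\beta)F_{n+1}(x)-u(x)|\le8Lh(|x|+h).$$

*Proof.* (i) The node $q$ exists because the right endpoint qualifies. If $q=x$, it is fixed by $g_n$. Otherwise its predecessor $q'$ satisfies $q'<g_n(q')\le g_n(q)\le q$.

(ii) On a rest set containing $x$, the equations (4.4) form a closed system. There $|w+e|\le2Lh^2$, and $u$ differs from $u(x)$ by at most $6Lh(|x|+h)$. The number $(1-\beta)F_{n+1}(x)$ is a weighted average of these one-period costs. $\square$

**5. A uniform convergence bound.** We measure the error by $(1-\beta)\|V^h-V_n\|$, the loss expressed in return per period.

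THEOREM 5.1. *Let Assumptions 1–3 hold, with $1/2\le\beta<1$. There is $\kappa>0$, depending only on $L,m,r,|K|$, and there is $C^*$, depending only on these numbers and $\gamma$, such that for every grid and every initial guess*

$$(1-\beta)\|V^h-V_n\|\le C^*\big(e^{-\kappa(\gamma+1-\beta)n}+h^2\big),\qquad n\ge1. \tag{5.1}$$

For smooth, strongly concave models with interior solutions, Santos and Vigo-Aguiar (1998) bound $(1-\beta)\|V^*-V^h\|$ by a multiple of $h^2$. By (5.1), policy iteration reaches this order of accuracy in $O(\log(1/h))$ steps, uniformly in $\beta$.

The proof follows the single number

$$\lambda_n=(1-\beta)\min F_n,\qquad n\ge1,$$

which is nonincreasing in $n$ and at most $C$. Put $\bar\lambda_n=\max\{\lambda_n,h^2\}$. At a node $\bar x$ that minimizes $F_n$, equation (4.4) gives $u(\bar x)\le\lambda_n+Lh^2$, so $\bar x^2\le C\bar\lambda_n$. For $h\le r/2$, Lemma 4.1 and (4.3) then yield, at every node,

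$$F_i(x)\le C(x^2+\bar\lambda_n)+\frac{\bar\lambda_n}{1-\beta},\qquad i\ge n+R. \tag{5.2}$$

PROPOSITION 5.2. *There are constants $\kappa_0>0$ and $C_0\ge1$, of which only $C_0$ may depend on $\gamma$, with the following property. Let $\delta=\kappa_0\gamma$. If $1-\beta\le\delta$ and $\lambda_n\ge C_0h^2$, then*

$$\lambda_{n+R+2}\le(1-\delta)\lambda_n.$$

The idea is that, if $\lambda_n$ stalls, all rest nodes lie in two short intervals, one on each side of the steady state. Successive policies must then alternate between the two sides. But a change of side lowers $u$ at the new rest node by a definite amount, which contradicts the stalling.

*Proof.* Write $\lambda=\lambda_n$, $\sigma=\sqrt\lambda$, and $N=n+R$. We choose a small constant $\eta$ first, then $\kappa_0$, and then $C_0$. Since $\gamma\le L$, a small $\kappa_0$ makes $\delta$ small. Since $h\le\sigma/\sqrt{C_0}$ and $\sigma\le C$, we may take $C_0$ so large that

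$$h\le\min\{r/2,\ \delta\sigma,\ \gamma\eta\sigma/(12L)\}. \tag{5.3}$$

Suppose, for a contradiction, that $\lambda_{N+2}>(1-\delta)\lambda$.

*Step 1. Location of the rest nodes.* For $i=N,N+1,N+2$ and every node $x$, (5.2) gives

$$(1-\delta)\lambda<(1-\beta)F_i(x)\le\lambda+C\delta(x^2+\lambda). \tag{5.4}$$

Let $x$ be a rest node of $g_{N-1}$, $g_N$, or $g_{N+1}$. By Lemma 4.3(ii) and (5.3), $|u(x)-\lambda|\le C\delta(x^2+\lambda)$. For small $\delta$, this and (4.5) imply $x^2\le C\lambda$. Hence all these rest nodes belong to

$$S=\{x\in K:\ |u(x)-\lambda|\le C_1\delta\lambda\}$$

for a suitable constant $C_1$. Take $\kappa_0$ so small that $C_1\delta\le1/2$. On $S$ we then have

$$\sigma/\sqrt{6L}\le|x|\le C\sigma,\qquad |u'(x)|\ge m\sigma/\sqrt{6L}.$$

Thus $S$ consists of an interval $S_+$ of positive numbers and an interval $S_-$ of negative numbers, either of which may be empty. Each has length at most $C\delta\sigma\le\eta\sigma/2$. By (5.4), there is also a constant $C_2$ such that

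$$(1-\beta)F_{N+1}(x)-u(x)\le C_2\delta\lambda\qquad\text{at all nodes }x\in S. \tag{5.5}$$

If $S_+$ is nonempty, let $p_+$ be the largest node not exceeding $\min S_+-\eta\sigma$. Let $q_+$ be the smallest node not below $\max S_+$, and put $I_+=[p_+,q_+]$. Define $I_-=[q_-,p_-]$ symmetrically. These intervals have length at most $2\eta\sigma$. We fix $\eta$ so that

$$2\eta\sigma\le r,\qquad 2\eta<1/\sqrt{6L},\qquad 12L\eta<m/\sqrt{6L}.$$

In particular, $I_\pm\times I_\pm\subset\Omega$ and $p_-<0<p_+$.

*Step 2. Each policy preserves one of the two intervals.* Let $g$ be one of $g_{N-1},g_N,g_{N+1}$. Whenever the nodes concerned are defined,

$$g(q_+)\le q_+,\qquad g(q_-)\ge q_-. \tag{5.6}$$

Otherwise Lemma 4.3(i) would produce a rest node outside $S$.

Let $x_0$ be a node nearest to $0$. If $g(x_0)\ge x_0$, the first node $q\ge x_0$ with $g(q)\le q$ is a rest node, so it lies in $S_+$. Since $x_0\le p_+<q$, we get $g(p_+)>p_+$. The other case is symmetric. Hence

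$$\big[S_+\ne\emptyset\text{ and }g(p_+)>p_+\big]\quad\text{or}\quad\big[S_-\ne\emptyset\text{ and }g(p_-)<p_-\big]. \tag{5.7}$$

By (5.6) and Lemma 4.2, $g$ maps the nodes of $I_+$ into $I_+$ in the first case, and those of $I_-$ into $I_-$ in the second.

*Step 3. The sides alternate.* Reflection about $0$ preserves our assumptions. So we may suppose that $g_{N-1}$ satisfies the first alternative in (5.7). Let $\ell$ be the minimum of $c_2$ on $I_+\times I_+$, and put

$$\tilde c(x,y)=c(x,y)-\ell y+\ell x/\beta,\qquad G(x)=J_N(x)+\ell x/\beta .$$

On $I_+\times I_+$ we have $\tilde c_2\ge0$. Fix $s\in S_+$. On this square, $c_1$ and $c_2$ differ from their values at $(s,s)$ by at most $4L\eta\sigma$. Hence

$$\tilde c_1\ge u'(s)-12L\eta\sigma>0.$$

Interpolation reproduces linear functions, so at the nodes of $I_+$

$$G(x)=\tilde c(x,g_{N-1}(x))+\beta G(g_{N-1}(x)).$$

The right-hand side defines a contraction on functions on the nodes of $I_+$. It maps nondecreasing functions to strictly increasing ones. Thus $G$ is strictly increasing on $I_+$.

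For a node $x\in I_+$, the choice $g_N(x)$ minimizes $\tilde c(x,y)+\beta G(y)$, and this function is strictly increasing in $y\in I_+$. By (5.6) and monotonicity, $g_N(x)\le q_+$. Therefore

$$g_N(x)\le p_+\qquad\text{at all nodes }x\in I_+. \tag{5.8}$$

So $g_N$ satisfies the second alternative in (5.7). The reflected argument now gives $g_{N+1}\ge p_-$ at all nodes of $I_-$. As $\eta\sigma>h$, the policy $g_{N+1}$ has no rest node in $S_-$.

*Step 4. The gain from changing sides.* Write $F=F_{N+1}$. Let $q$ be the first node of $K$ with $g_{N+1}(q)\le q$. It is a rest node, so $q\in S_+$. At each node $x<q$, the choice $y=g_{N+1}(x)$ lies in $(x,q]$ and is at least as good as staying at $x$. By (4.6),

$$F(y)\le F(x)+2Lh(y-x).$$

Consider the largest node that minimizes $F(x)-2Lhx$ among the nodes $x\le q$. If it were smaller than $q$, the last inequality would give a larger minimizing node. So it is $q$, and

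$$F(y)\ge F(q)-2Lh(q-y)\qquad\text{for all }y\le q.$$

Now take $y=g_N(q)$ and $D=q-y$. By (5.8), $D\ge\eta\sigma$. Equations (4.4), (4.6), and (5.3) give

$$(1-\beta)F(q)-u(q)=w(q,y)+e(y)+\beta\big(F(y)-F(q)\big)\ge\tfrac\gamma2D^2-3LhD\ge\tfrac14\gamma\eta^2\lambda .$$

This contradicts (5.5) once $\kappa_0<\eta^2/(4C_2)$. $\square$

It remains to pass from the minimum of $F_n$ to the error at all nodes.

*Proof of Theorem 5.1.* The left-hand side of (5.1) is bounded, so we may assume that $h\le r/2$. By (4.3) it is at most $C\beta^{n-1}$. This proves (5.1) when $1-\beta>\kappa_0\gamma$.

Let $1-\beta\le\delta=\kappa_0\gamma$. Proposition 5.2 gives

$$\bar\lambda_n\le Ce^{-\delta n/(R+2)}+C_0h^2. \tag{5.9}$$

Let $\Pi$ be the Markov operator $\Pi F(x)=F(g^h(x))$, and put $W=F^h+Lh^2/(1-\beta)$. By (4.6), $W\ge u+\beta\Pi W$, so $W\ge u\ge0$ at the nodes. Moving to a node nearest to $0$ and staying there shows, by Lemma 4.1, that

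$$W(x)\le Cx^2+Ch^2/(1-\beta).$$

In view of (4.5), there is a constant $\kappa_1\in(0,1)$ such that

$$\beta\Pi W\le W-u\le(1-\kappa_1)W+Ch^2/(1-\beta).$$

Iteration yields $(\beta\Pi)^nW\le C(1-\kappa_1)^n+Ch^2/(1-\beta)$.

By (5.2), $F_{n+R}-F^h\le CW+C\bar\lambda_n/(1-\beta)$. By (4.3), $F_{i+1}-F^h\le\beta\Pi(F_i-F^h)$ for $i\ge1$. Applying this inequality $n$ times, we obtain

$$0\le F_{2n+R}-F^h\le C(1-\kappa_1)^n+C\bar\lambda_n/(1-\beta).$$

The error is nonincreasing, and $\gamma+1-\beta\le(1+\kappa_0)\gamma\le(1+\kappa_0)L$. Thus (5.1) follows from (5.9). $\square$

**6. Lower bounds.** Both examples use the same mechanism. The current policy sends the states on one side of a threshold directly to a wrong capital stock. States on the other side first make a cheap detour past the steady state. The value function therefore jumps at the threshold. The next policy is attracted to the jump, which becomes the next wrong capital stock.

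**6.1. Sharpness of the linear rate.** Let $\Omega=[-1,1]^2$ and $v=-c$, where

$$c(x,y)=\tfrac12(x^2+y^2)-\gamma xy. \tag{6.1}$$

For $0<\gamma\le1/2$ this model is strongly concave and satisfies Assumptions 1–3 with $L=m=1$ and $r=2$.

THEOREM 6.1. *There are absolute constants $\gamma_0>0$ and $C$ with the following property. For $0<\gamma\le\gamma_0$ and $1/2\le\beta<1$ there is a function $V_0$ on $[-1,1]$ such that, on every grid, policy iteration for (6.1) started from the nodal values of $V_0$ satisfies*

$$(1-\beta)\|V^h-V_{n+1}\|\ge\tfrac14(\beta-3\gamma)^n\qquad\text{whenever }n\ge0\text{ and }h\le(\gamma/C)^{n+2}.$$

Thus the factor $\gamma+1-\beta$ in (5.1) has the right order. For fixed $\gamma$, reaching accuracy $O(h^2)$ takes at least a constant multiple of $\log(1/h)$ steps. Moreover, no estimate $\|V^h-V_{n+1}\|\le M\|V^h-V_n\|^p$ with $p>1$ can hold for all $n$ with $M$ independent of the grid.

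*Proof.* All implied constants are absolute, and $\gamma_0$ is sufficiently small. Put $Q(x,y,b)=c(x,y)+\beta c(y,b)$. Its minimizer in $y$ is

$$o(x,b)=\gamma(x+\beta b)/(1+\beta).$$

Let $o^h(x,b)$ be the minimizer when $c(\cdot,b)$ is replaced by its interpolant $\hat c(\cdot,b)$. The interpolant is convex. It differs from $c(\cdot,b)$ by at most $h^2$ in value and $h$ in slope. Hence $|o^h-o|\le h$, and $o^h$ is $\gamma$-Lipschitz in $x$.

*Step 1. A self-similar sequence.* Consider the quadratic form

$$\Phi(x,a,b,d)=c(x,a)+\beta Q(a,o(a,d),b)-Q(x,o(x,b),b)-\beta^2(1-\gamma)b^2.$$

Expansion gives

$$\Phi=\tfrac12(1+\beta)(a^2-\beta b^2)+\gamma(\beta^2b^2-xa)+\gamma^2\Phi_1,$$

where the quadratic form $\Phi_1$ has bounded coefficients. The expression $\Phi(\rho^2,-\rho,1,-1/\rho)$ is positive at $\rho=\sqrt\beta$ and negative at $\rho=\sqrt{\beta-3\gamma}$. Fix a root $\rho$ between these values, and put $\bar s_n=(-\rho)^n$ for $n\ge-1$. By homogeneity,

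$$\Phi(\bar s_{n+2},\bar s_{n+1},\bar s_n,\bar s_{n-1})=0,\qquad n\ge0. \tag{6.2}$$

Put $s_{-1}=\bar s_{-1}$ and $s_0=1$. For a large constant $C_3$ and $C=2C_3$, we prove the following statement whenever $h\le(\gamma/C)^{n+2}$.

$(H_n)$ There are nodes $s_i$ with $|s_i-\bar s_i|\le(C_3/\gamma)^ih$ for $1\le i\le n+1$, and $g_n$ has this form at the nodes $|x|\le4|s_n|$: it equals $s_n$ if $x$ lies strictly on the same side of $s_{n+1}$ as $s_n$, and it equals $o^h(x,s_{n-1})$ otherwise.

Since $\rho\ge1/2$, the restriction on $h$ makes $h$ and all these deviations at most $\gamma\rho^{n+1}/C$.

*Step 2. The induction.* Assume $(H_n)$ and $h\le(\gamma/C)^{n+3}$. Write $a=s_{n+1}$, $b=s_n$, $d=s_{n-1}$, and $J=J_{n+1}$. By symmetry, let $b>0$. Then $a=-\rho b+O(\gamma b)$, $d=O(b)$, and $h\le\gamma b$.

The node $b$ is fixed by $g_n$, so

$$\Lambda:=J(b)=(1-\gamma)b^2/(1-\beta).$$

At the nodes of $[-4b,4b]$,

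$$J(y)=\begin{cases}c(y,b)+\beta\Lambda,&y>a,\\[2pt] c(y,o^h(y,d))+\beta\hat c(o^h(y,d),b)+\beta^2\Lambda,&y\le a.\end{cases} \tag{6.3}$$

The second expression equals $y^2/2+\beta b^2/2+\beta^2\Lambda$ plus a term of size $O(\gamma b^2)$ with Lipschitz constant $O(\gamma b)$. At $y=a$ it is smaller than the first expression by at least $b^2/2$.

We first exclude distant choices. Since $c(x,y)\ge x^2/4$, a node $\bar x$ that minimizes $J$ satisfies $\bar x^2\le4(1-\beta)\Lambda\le4b^2$. So (6.3) applies at $\bar x$ and gives

$$\min J\ge\beta^2\Lambda\ge\Lambda-2b^2.$$

It follows that, for $|x|\le4|a|$, every choice with $|y|\ge3b$ is worse than $y=b$.

For the same $x$, consider the objective $c(x,y)+\beta J(y)$ on $K\cap[-3b,3b]$. To the left of $a$ its slope is $(1+\beta)y+O(\gamma b)<0$. On the grid cell immediately to the right of $a$ it is increasing, because of the jump in (6.3). Beyond that cell it is minimized at $o^h(x,b)$.

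The only candidates are therefore $a$ and $o^h(x,b)$. The objective at the first minus the objective at the second is

$$\Phi(x,a,b,d)+O(bh).$$

As a function of real $x$, this difference has derivative $\gamma(o^h(x,b)-a)\ge\gamma b/2$. By (6.2), its value at $x=\bar s_{n+2}$ is $O(b\Delta)$, where $\Delta=(C_3/\gamma)^{n+1}h$. Its zero is thus within $O(\Delta/\gamma)$ of $\bar s_{n+2}$. Let $s_{n+2}$ be the first node in $[-4|a|,4|a|]$ at which $o^h(x,b)$ is chosen. For large $C_3$, this proves $(H_{n+1})$.

*Step 3. The initial guess.* Let $J_0=-V_0$ equal $c(y,\bar s_{-1})$ for $y<1$. Let $J_0(1)=c(1,\bar s_{-1})-D$, where

$$\beta D=Q(\bar s_1,1,\bar s_{-1})-\min_yQ(\bar s_1,y,\bar s_{-1}).$$

Then $D\ge1/2$, so the objective decreases on the last grid cell. The candidates for $g_0(x)$ are $1$ and $o^h(x,\bar s_{-1})$. The difference of their values is $O(h^2)$ at $x=\bar s_1$, and its derivative in $x$ is at most $-\gamma/2$. This gives $(H_0)$.

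*Step 4. The error.* Start at $s_n$ and compare $g_n$, which stays there, with moving to a node nearest to $0$ and staying at that node. We obtain

$$(1-\beta)\|V^h-V_{n+1}\|\ge(1-\gamma)s_n^2-\tfrac12(1-\beta)s_n^2-O(\gamma s_n^2)\ge\tfrac14\rho^{2n}.\qquad\square$$

**6.2. Slow convergence with an exogenous state.** We now add an exogenous state $t\in\{0,\dots,T\}$ with law of motion $t'=\min\{t+1,T\}$. The return is $v(x,y,t)$, and every $y\in K$ is feasible. The algorithm is (4.1)–(4.2), with continuation values taken at $(y,t')$. Norms are maxima over nodes and $t$.

THEOREM 6.2. *There are a compact interval $K$ with integer endpoints and absolute constants $\kappa,h_0,C>0$ with the following property. Let $0.9\le\beta<1$. Take the uniform grid of mesh $h\le h_0$, where $1/(4h)$ is an integer, and put*

$$T=\big\lfloor\min\{1/(1-\beta),\ \kappa/h\}\big\rfloor .$$

*There is a return $v$, infinitely differentiable in $(x,y)$, with $v_{12}\ge\kappa$ and with Hessian eigenvalues in $[-30,-1/2]$, for which the following statements hold.*

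(i) *Policy iteration started from $V_0=0$ satisfies*

$$\|g_n-g^h\|\ge1\quad\text{and}\quad\|V^h-V_{n+1}\|\ge T/2\qquad\text{for }1\le n\le T/4.$$

(ii) *The policy $\tilde g_n$ that is optimal against the $n$th successive approximation from $V_0=0$ satisfies $\|\tilde g_n-g^h\|\le C2^{-n}$ for all $n\ge0$.*

When $h\le\kappa(1-\beta)$, the per-period error thus stays above $1/4$ for about $1/(4(1-\beta))$ steps. At fixed accuracy, this matches the order of the general upper bound recalled in section 2. As in the chain example of Tsitsiklis reported by Santos and Rust (2004), the correction travels through only a bounded number of states per step. Here this happens along the clock, in a smooth and strongly concave model.

*Proof.* Fix a large integer $j$, and put

$$\gamma=\frac4{2j-1},\qquad P=\frac{20}\gamma,\qquad K=[-60,2P],\qquad\kappa=\frac1{20(2j+1)} .$$

Implied constants may depend on $j$, and $h_0$ is chosen last. Define the nodes

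$$s^n_t=1+h\big((j+1)n+jt\big).$$

They lie in $[1,1.05]$ for $0\le n,t\le T$.

It is convenient to build the model with the opposite sign of the cross-partial for $t<T$. Step 5 restores the sign. In this proof, let

$$c(x,y)=\tfrac12(x^2+y^2)+\gamma xy.$$

For $t<T$ put $c^t=c+\psi_t(y)$ and $\beta_t=1$. Put $c^T=\frac12(x^2+y^2)-\gamma xy$ and $\beta_T=\beta$. The functions $\psi_t$ will have Lipschitz derivatives and satisfy

$$\psi_t(y)=0\ \text{ for }y\le P-60\gamma,\qquad|\psi_t'|\le1,\qquad\tfrac23\le1+\psi_t''\le8. \tag{6.4}$$

The return is

$$v(x,y,t)=-\beta^{-t}\big[c^t(x,y)+Px-\beta_tPy\big].$$

In terms of $J(x,t)=-\beta^tV(x,t)-Px$, the objective to be minimized is $c^t(x,y)+\beta_tJ(y,t')$. The initial guess becomes $J_0(x,t)=-Px$.

*Step 1. Prescribing the first value function.* For $x\ge60$, the first policy is $P-\gamma x$ if $t<T$, and $\beta P+\gamma x$ if $t=T$. These points lie in $[3P/4,3P/2]$. Hence $J_1$ on $[60,2P]$ does not depend on the functions $\psi_t$.

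On that interval $J_1(\cdot,t)$ interpolates a function with derivative

$$(1-\gamma^2)x\mp\gamma\beta_t\,\partial_yJ_1(g_0(x,t),t').$$

The largest absolute slope $M$ of $J_1$ there satisfies $M\le2P+\gamma M$, so $M\le3P$. The displayed derivative is then within $40\gamma+60\le61$ of $x$. Consequently,

$$y-62\le\partial_yJ_1(y,t)\le3P\qquad\text{on }[60,2P]. \tag{6.5}$$

Fix $t<T$ and a function $f$ on $[-60,60]$ with Lipschitz constant at most $5$. We claim that $\psi_t$ can be chosen so that

$$J_1(x,t)=\tfrac12x^2+f(x)+\text{constant}\qquad\text{at the nodes of }[-60,60]. \tag{6.6}$$

Put $\Theta(y)=Py+J_1(y,t+1)$. By (6.5), its slopes on $[P/2,2P]$ lie in $[P,4P]$. Solve the Volterra equation

$$\Theta(Y(x))=\Theta(P-60\gamma)+f(x)-f(60)+\gamma\int_x^{60}Y(s)\,ds$$

from $x=60$ toward the left. This is possible because $\Theta^{-1}$ is Lipschitz. While $|Y-P|\le1$, we have $\gamma Y-f'\in[14,26]$, and hence $\gamma/8\le-Y'\le3\gamma/2$. For large $j$ the solution therefore exists on all of $[-60,60]$, with $|Y-P|\le120\gamma$.

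Define $\psi_t'(Y(x))=P-\gamma x-Y(x)$. Let $\psi_t$ vanish to the left of $Y(60)$, and let $\psi'_t$ be constant to the right of $Y(-60)$. Since $1+\psi_t''=-\gamma/Y'$ on the range of $Y$, condition (6.4) holds. The first-order condition gives $g_0(x,t)=Y(x)$. Finally,

$$\frac d{dx}\big[c^t(x,Y)+J_1(Y,t+1)\big]=x+\gamma Y+(\Theta\circ Y)'=x+f'(x)$$

almost everywhere, which proves (6.6).

*Step 2. The pattern of the policies.* Let $o^h(x,b)$ minimize $c(x,y)+\hat c(y,b)$ over $y\in K$. As before, it is $\gamma$-Lipschitz in $x$ and within $h$ of $-\gamma(x+b)/2$. The minimum is within $h^2$ of

$$Q(x,b):=\min_y\,[c(x,y)+c(y,b)]=\tfrac12(x^2+b^2)-\tfrac14\gamma^2(x+b)^2 .$$

We shall arrange that, for $n\ge1$, $0\le t\le T-2n$, and all nodes $x$,

$$g_n(x,t)=\begin{cases}s^n_{t+1},&x<s^{n+1}_t,\\[2pt] o^h(x,s^{n-1}_{t+2}),&x\ge s^{n+1}_t.\end{cases} \tag{6.7}$$

For $t<T$ the policies are nonincreasing in $x$, by the exchange argument of Lemma 4.2. So it suffices to verify three facts:

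(a) On $y\le0$, the objective is $c(x,y)+\hat c(y,s^{n-1}_{t+2})$ plus a constant.

(b) For $|x|\le60$, one of the two choices in (6.7) is the minimizer.

(c) The first choice is strictly better at $x=s^{n+1}_t-h$, and the second at $x=s^{n+1}_t$.

Indeed, (b), (c), and monotonicity give (6.7) for $|x|\le60$. For $x>60$, monotonicity forces a negative choice, which (a) then identifies.

Consider $n=1$ and $t\le T-2$. Put

$$a=s^1_{t+1},\qquad b=s^0_{t+2},\qquad\xi=s^2_t-h/2,\qquad D=\big(a+\gamma(\xi+b)/2\big)^2\in[1,1.2].$$

Set $\psi_0=0$. Choose $\psi_{t+1}$ as in Step 1, with

$$f(y)=\gamma by-D\min\{1,\max\{0,1-4(a-y)\}\}.$$

The kinks $a-1/4$ and $a$ are nodes. To the left of $a-1/4$ the objective has the form in (a). For $|x|\le60$, it decreases on $[a-1/4,a]$, where its slope is at most $2.1+h+62\gamma-4$. It increases on $[a,60]$, and by (6.4)–(6.5) also on $[60,2P]$. This proves (b).

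The objective at $a$ minus the objective at $o^h(x,b)$ is

$$\big(a+\gamma(x+b)/2\big)^2-D+O(h^2).$$

For small $h$, this is negative at $\xi-h/2$ and positive at $\xi+h/2$. So (c) holds.

*Step 3. The induction.* Assume (6.7) for $n$, and let $t\le T-2n-2$. Put

$$a=s^{n+1}_{t+1},\qquad b=s^n_{t+2},\qquad b'=s^n_{t+3},\qquad d=s^{n-1}_{t+3},\qquad\Lambda=J_{n+1}(b',t+3).$$

Applying (6.7) at dates $t+1$ and $t+2$, we find at the nodes

$$J_{n+1}(y,t+1)=\Lambda+\begin{cases}c(y,b)+c(b,b'),&y<a,\\[2pt] c(y,o^h(y,d))+\hat c(o^h(y,d),b'),&y\ge a.\end{cases} \tag{6.8}$$

All later dates enter only through the constant $\Lambda$. The first line gives (a).

Since $d-b'=O(h)$, the second line equals $Q(a,b')+O(h^2)$ at $y=a$. This is below the value of the first line at $a$ by

$$\big(b+\gamma(a+b')/2\big)^2+O(h^2)\ge\tfrac12.$$

So for $|x|\le60$ the objective decreases on $[a-h,a]$.

For $y\ge a$ we have $|o^h(y,d)|\le2\gamma y$, and $o^h$ is $\gamma$-Lipschitz. For large $j$, the second line of (6.8) therefore has derivative at least $3y/4$. Hence the objective increases on $[a,2P]$ when $|x|\le60$. This proves (b).

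The objective at $a$ minus the objective at $o^h(x,b)$ is $G+O(h^2)$, where

$$\begin{aligned}G&=c(x,a)+Q(a,b')-Q(x,b)-c(b,b')\\&=a^2-b^2+\gamma(xa-bb')+\tfrac14\gamma^2\big[(x+b)^2-(a+b')^2\big].\end{aligned}$$

This quadratic form vanishes when its four arguments coincide. When they are within $O(h)$ of $b$, expansion gives

$$G=b(1+\gamma)\big[(2-\gamma)(a-b)+\gamma(x-b')\big]+O(h^2).$$

Now $a-b=h$, $s^{n+2}_t-b'=(2-j)h$, and $\gamma(j-\frac12)=2$. The bracket therefore equals $\gamma h/2$ at $x=s^{n+2}_t$, and $-\gamma h/2$ at the preceding node. This proves (c) for small $h_0$. The error terms are uniform in $n$ and $t$, and they do not accumulate, because (6.7) is exact.

*Step 4. The two algorithms.* All costs $c^t$ are nonnegative and vanish only at the origin. Hence $J^h(0,0)=0$ and $g^h(0,0)=0$. From $(x,t)=(0,0)$, the policy $g_n$ visits $s^n_1,s^n_2,\dots$ and pays at least $1$ at each date $1,\dots,T-2n$. This proves (i).

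Successive approximations from the linear function $J_0$ are convex in $x$, and so is their limit $J^h$. Let $d_n$ be the largest difference between the slopes of the $n$th approximation and those of $J^h$. By (6.4), the corresponding minimizers differ by at most $3d_n/2$ at every real $x\in K$. By the envelope theorem, the slope of the next approximation on a grid cell is the cell average of $x\pm\gamma\tilde g_n(x,t)$. The same formula holds for $J^h$ and $g^h$. Thus

$$d_0\le4P,\qquad d_{n+1}\le\tfrac32\gamma d_n\le\tfrac12d_n,$$

which proves (ii).

*Step 5. Smoothness and the sign of the cross-partial.* Mollify the functions $\psi_t$ at a very small scale. This preserves the derivative bounds in (6.4) and changes the nodal values of $J_1$ by arbitrarily little. Steps 2 and 3 involve finitely many minimizations. Each has a unique minimizer, and when that minimizer is $a$, the one-sided slopes there have strictly opposite signs. By induction on $n$, (6.7) therefore persists, exactly in its first case and with arbitrarily small error in its second. Step 4 is unaffected.

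Finally, replace $x$ by $2P-60-x$ at the dates $t$ for which $T-t$ is odd. This preserves the grid, the guess $V_0=0$, and both algorithms. It gives $v_{12}=\beta^{-t}\gamma\ge\kappa$ at every date. Since $1\le\beta^{-t}\le3$ for $t\le T$, the Hessian bounds follow from (6.4). $\square$

**7. Concluding remarks.** In the deterministic one-sector models of section 3, the number of policy iterations needed to reach a given per-period accuracy, above a multiple of $h^2$, is bounded independently of the grid and of the discount factor. The proof uses the complementarity between current and future capital. The quadratic convergence of Newton's method cannot supply such a bound, since by Theorem 6.1 it is not uniform in the mesh. Theorem 6.2 shows that smoothness, strong concavity, and complementarity do not suffice once an exogenous state is present.

Three limitations should be noted. Theorem 5.1 gives no rate below the level $h^2$, and its constants have not been optimized. Both lower bounds are worst-case constructions: the first uses a specially chosen initial guess, and the second uses a return and a clock that depend on $\beta$ and $h$. Finally, we leave open whether a uniform bound holds for a fixed model with independent or rapidly mixing shocks, or for deterministic models with several capital stocks.
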